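# Summability of the errors of modified lower order penalty functions for convex programs with a fixed smoothing parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** The quadratically smoothed penalty term of order $k\in(0,1)$ can be positive at feasible points, so the objective value at its minimizers may exceed the optimal value. We ask whether this excess persists when the smoothing parameter $\varepsilon$ is fixed and only the penalty parameter grows. For feasible differentiable convex programs with $m\geqslant2$ constraints on a compact convex set it does not, and no constraint qualification is needed. If the penalty parameter grows at least tenfold per stage, the excesses of global minimizers are summable, and those of arbitrary stationary points are summable to the power $m/2$. The bounds depend only on $\varepsilon$, $m$ and $k$. Both exponents are best possible, the second even for strict local minimizers. One bilinear constraint can make the excess permanent.

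**Keywords** modified penalty function, smoothing approximation, lower order penalty function, convex programming, summable errors

**Chinese Library Classification** O221.2

**2020 Mathematics Subject Classification** 90C30, 90C25

## 0 Introduction

We study the problem

$$
[P]\qquad \min\ f(x)\quad \text{s.t.}\quad g_l(x)\leqslant0,\ l=1,\ldots,m,\quad x\in X,
$$

where $m\geqslant 2$, the set $X\subset\mathbb R^n$ is compact and convex, and $f,g_l$ are continuously differentiable. Write $g=(g_1,\ldots,g_m)$, and let $S$ be the feasible set and $f^*$ the optimal value.

For $k\in(0,1)$, Bai and Luo [1] smoothed the lower order penalty function $f+q\sum_l(\max\{0,g_l\})^k$ by a quadratic piece on the feasible side, following the treatment of single values of $k$ in [2, 3]. Put

$$
\delta=\Big(\frac{\varepsilon}{qm}\Big)^{1/k},\qquad \eta=\Big(\frac k2\Big)^k\frac\varepsilon m,\qquad
\psi(u)=\begin{cases}0,&u<-1;\\ (1+u)^2,&-1\leqslant u<0;\\ (1+2u/k)^k,&u\geqslant0.\end{cases}\tag{0.1}
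$$

Their modified penalty problem, defined by (1.4) and (1.5) of [1], then reads

$$
[SP]_q\qquad\min_{x\in X}\ \varphi_{q,\varepsilon,k}(x)=f(x)+\eta\sum_{l=1}^m\psi\big(g_l(x)/\delta\big).\tag{0.2}
$$

Raising $q$ shrinks $\delta$ but leaves $\eta$ unchanged. Each active constraint therefore costs $\eta$, however large $q$ is.

Theorem 1.2 of [1] states that, for large $q$, global minimizers of $[SP]_q$ are feasible and exceed $f^*$ by at most $(k/2)^k\varepsilon$. It allows nonconvex data, but requires the strictly feasible points to be dense in $S$. Such points avoid the cost $\eta$, a fact long used for exponential penalties [4]. General convergence theories for smoothed penalties, such as [5–7], let the smoothing error tend to zero. The estimates for the softplus penalty in [8] rely on Lagrange multipliers. The sequential condition of [9] implies optimality in convex programs without a constraint qualification, but it requires every product of a multiplier estimate and its constraint value to tend to zero. This can fail in (0.2), as Remark 1.1 shows.

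In this paper we ask how often the error allowed in [1] can actually occur when $\varepsilon$ is fixed and $S$ may have no strictly feasible point. Let $[P]$ be convex and feasible, let $q_{j+1}\geqslant10q_j$, and put $e_j=f(x^j)-f^*$ and $e_j^+=\max\{0,e_j\}$. We prove that

$$
\sum_{j=1}^\infty e_j^+\leqslant\frac{10}9\Big(\frac k2\Big)^k\varepsilon\qquad\text{for global minimizers }x^j\text{ of }[SP]_{q_j},\tag{0.3}
$$

$$
\sum_{j=1}^\infty (e_j^+)^{m/2}\leqslant C(m,k)\,\varepsilon^{m/2}\qquad\text{for stationary points }x^j\text{ of }[SP]_{q_j}.\tag{0.4}
$$

Thus, up to the factor $10/9$, the amount allowed in [1] for one stage bounds the total over all stages. Neither estimate involves $n$, the size of $X$, a Lipschitz constant or a multiplier. The points $x^j$ need not be feasible, but their violation is $O(q_j^{-1/k})$. Conversely, up to a constant factor, every positive nonincreasing sequence permitted by (0.3) or (0.4) is a lower bound for the corresponding errors of some convex program. We know of no earlier estimate of this type for penalty methods.

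Section 1 contains these estimates, their converses, and a convergence theorem that allows a nonconvex objective. Section 2 gives the resulting algorithm and two examples.

## 1 Error estimates for a fixed smoothing parameter

Throughout, $\varepsilon>0$ and $k\in(0,1)$ are fixed, and $|\cdot|$ is the Euclidean norm.

**Assumption 1** The functions $g_l$ are convex and $S\neq\emptyset$.

**Assumption 2** The function $f$ is convex.

**Assumption 3** The penalty parameters satisfy $q_{j+1}\geqslant10q_j>0$ for all $j$.

We write $\delta_j$ and $\varphi_j$ for $\delta$ and $\varphi_{q,\varepsilon,k}$ at $q=q_j$. Assumption 3 gives $\delta_j/\delta_i\leqslant10^{i-j}$ for $i<j$.

**Definition 1.1** *Let $\zeta\geqslant0$. A point $x\in X$ is $\zeta$-stationary for $[SP]_q$ if $\nabla\varphi_{q,\varepsilon,k}(x)\cdot(z-x)\geqslant-\zeta$ for all $z\in X$. It is stationary if this holds with $\zeta=0$.*

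Every local minimizer is stationary. For $t\in\mathbb R^m$ let

$$
\Psi(t)=\sum_{l=1}^m\psi(t_l),\qquad h(t)=-t\cdot\nabla\Psi(t).
$$

We have $0\leqslant\psi'\leqslant2$ and $u\psi'(u)\geqslant-\frac12$. On $(0,\infty)$ we have $\psi''<0$, while $u\psi'(u)$ tends to infinity and has the positive derivative $2(1+2u)(1+2u/k)^{k-2}$. Hence

$$
h(t)\leqslant \frac m2-t_l\psi'(t_l),\qquad l=1,\ldots,m,\tag{1.1}
$$

and there is $T=T(m,k)\geqslant1$ such that

$$
h(t)\geqslant0\ \Longrightarrow\ \max_l t_l\leqslant T.\tag{1.2}
$$

To a point $x\in X$ and a parameter $q$ we attach the vectors $t$ and $L$ given by

$$
t_l=\max\{g_l(x)/\delta,\,-1\},\qquad L=\nabla\Psi(t)\geqslant0.
$$

Since $\psi$ and $\psi'$ vanish on $(-\infty,-1]$,

$$
g(x)\leqslant\delta t,\qquad \varphi_{q,\varepsilon,k}(x)=f(x)+\eta\Psi(t),\qquad L\cdot g(x)=-\delta h(t).\tag{1.3}
$$

For $x^j$ and $q_j$ these vectors are denoted by $t^j$ and $L^j$, and we put $h_j=h(t^j)$.

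**Proposition 1.1** *Let Assumption 1 hold and let $x$ be $\zeta$-stationary for $[SP]_q$. Then*

$$
\nabla f(x)\cdot(x-z)\leqslant\zeta+\eta h(t)+\frac\eta\delta L\cdot g(z),\qquad z\in X.\tag{1.4}
$$

*Under Assumption 2 the left side may be replaced by $f(x)-f(z)$. Moreover, there is $B>0$, independent of $q$ and $x$, such that $t\in[-1,B]^m$ whenever $\zeta\leqslant1$.*

**Proof** We have $\nabla\varphi_{q,\varepsilon,k}(x)=\nabla f(x)+\frac\eta\delta\sum_lL_l\nabla g_l(x)$ and $\nabla g_l(x)\cdot(z-x)\leqslant g_l(z)-g_l(x)$. Definition 1.1 and (1.3) now give (1.4). The second assertion is the gradient inequality for $f$.

Taking $z\in S$ in (1.4) gives $\eta h(t)\geqslant-1-\operatorname{diam}(X)\max_X|\nabla f|$ for $\zeta\leqslant1$. By (1.1), this bounds every $t_l$ from above. $\square$

**Theorem 1.1** *Let Assumption 1 hold, $q_j\to\infty$ and $\zeta_j\to0$, and let $x^j$ be $\zeta_j$-stationary for $[SP]_{q_j}$. Then every accumulation point $\bar x$ of $\{x^j\}$ lies in $S$ and satisfies $\nabla f(\bar x)\cdot(y-\bar x)\geqslant0$ for all $y\in S$. If the $x^j$ are global minimizers, or if Assumption 2 holds, then $\bar x$ is a global minimizer of $[P]$.*

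**Proof** By Proposition 1.1 we may pass to a subsequence with $x^j\to\bar x$ and $t^j\to\bar t$. Since $g(x^j)\leqslant\delta_jt^j\to0$, we have $\bar x\in S$.

Fix $y\in S$ and an index $i$ of the subsequence. For large $j$, the point $z^j=y+(\delta_j/\delta_i)(x^i-y)$ lies in $X$, and convexity gives $g(z^j)\leqslant\delta_jt^i$. Also $z^j\to y$. By (1.4),

$$
\nabla f(x^j)\cdot(x^j-z^j)\leqslant\zeta_j+\eta L^j\cdot(t^i-t^j).
$$

Letting $j\to\infty$ and then $i\to\infty$ yields $\nabla f(\bar x)\cdot(\bar x-y)\leqslant0$. For convex $f$ this implies optimality.

If the $x^j$ are global minimizers, then $f(x^j)+\eta\Psi(t^j)\leqslant f(z^j)+\eta\Psi(t^i)$, because $\psi$ is nondecreasing. The same two limits give $f(\bar x)\leqslant f(y)$. $\square$

**Remark 1.1** The multiplier estimates $\lambda=\eta L/\delta$ need not satisfy $\lambda_lg_l(x)\to0$. Take $X=[-1,1]$, $f=0$ and $g(x)=(x,-2x)$. The derivative of $\psi(b)+\psi(-2b)$ is negative at $0$ and positive at $\frac12$, so it vanishes at some $b\in(0,\frac12)$. For every $\delta\leqslant1$ the point $x=\delta b$ is stationary, and $\lambda_1g_1(x)=\eta b\psi'(b)$ is a positive constant.

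We turn to the quantitative results. The first bounds the errors by the decrease of a monotone minimum value, in the spirit of Struwe's monotonicity argument [10].

**Theorem 1.2** *Let Assumptions 1 and 2 hold, let $0<q_1<q_2<\cdots$, and let $x^j$ be a global minimizer of $[SP]_{q_j}$. Then*

$$
\sum_{j=1}^\infty\Big(1-\big(q_j/q_{j+1}\big)^{1/k}\Big)e_j^+\leqslant\Big(\frac k2\Big)^k\varepsilon.\tag{1.5}
$$

*In particular, (0.3) holds under Assumption 3.*

**Proof** Let $x^*$ solve $[P]$, and put $s_j=\delta_{j+1}/\delta_j$ and $W_j=\varphi_j(x^j)-f^*$. Since $\psi\geqslant0$ and $\varphi_j(x^j)\leqslant\varphi_j(x^*)$, we have $e_j\leqslant W_j\leqslant m\eta$.

Let $i<j$ and $e_i>0$. Put $\sigma=\delta_j/\delta_i\leqslant s_i$ and $z=(1-\sigma)x^*+\sigma x^i$. By convexity, $f(z)-f^*\leqslant s_ie_i$ and $g(z)/\delta_j\leqslant g(x^i)/\delta_i$. Therefore

$$
W_j\leqslant\varphi_j(z)-f^*\leqslant W_i-(1-s_i)e_i.
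$$

Take finitely many indices with positive errors and add this inequality over consecutive pairs of them. For the last index use $(1-s_j)e_j\leqslant W_j$. The sum of $(1-s_j)e_j$ over these indices is then at most $m\eta=(k/2)^k\varepsilon$. $\square$

Since $\varphi_j$ need not be convex, this comparison is unavailable at stationary points. We use a geometric lemma in its place. The cap volume estimate in its proof is standard in convex geometry; compare the inequalities between metrics on convex bodies in [11].

**Lemma 1.1** *Let $d\geqslant1$, let $y^1,y^2,\ldots\in[-1,1]^d$, and let $d_j$ be the distance from $y^j$ to $\operatorname{conv}\{y^1,\ldots,y^{j-1}\}$. Then $\sum_{j\geqslant2}d_j^{(d+1)/2}$ is bounded by a constant depending only on $d$.*

**Proof** Put $R=2\sqrt d$, so that $d_j\leqslant R$. If $d_j>0$, choose a unit vector $w$ with $w\cdot(y^j-y^i)\geqslant d_j$ for all $i<j$, and consider the cap

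$$
K_j=\{z:\ |z-y^j|\leqslant R,\ \ w\cdot(z-y^j)>R-d_j\}.
$$

For $z\in K_j$ and $i<j$ we have $w\cdot(z-y^i)>R$. Hence the caps are pairwise disjoint, and they all lie in the ball of radius $2R$ about the origin.

The cap $K_j$ contains the interior of a cone of height $d_j$ and base radius $\sqrt{Rd_j}$. Its volume is therefore at least a constant times $d_j^{(d+1)/2}$. Adding the volumes proves the lemma. $\square$

**Theorem 1.3** *Let Assumptions 1–3 hold, let $x^j$ be $\zeta_j$-stationary for $[SP]_{q_j}$, and put $J=\{j:e_j>2\zeta_j\}$. Then*

$$
\sum_{j\in J}e_j^{m/2}\leqslant C\varepsilon^{m/2},\tag{1.6}
$$

*where $C$ depends only on $m$ and $k$. In particular, (0.4) holds.*

**Proof** Let $j\in J$. Proposition 1.1, with $z$ a solution of $[P]$, gives $e_j-\zeta_j\leqslant\eta h_j$. Thus

$$
0<e_j\leqslant2\eta h_j\leqslant\varepsilon h_j.\tag{1.7}
$$

For $i\in J$ with $i<j$, the choice $z=x^i$ gives

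$$
0<e_j-\zeta_j\leqslant e_i+\eta h_j+\eta\frac{\delta_i}{\delta_j}L^j\cdot t^i.
$$

Applying (1.7) to $e_i$, we obtain

$$
L^j\cdot t^i\geqslant-10^{i-j}(h_j+2h_i),\qquad\text{whereas}\qquad L^j\cdot t^j=-h_j.\tag{1.8}
$$

By (1.2) and (1.7), the number $r_j=\|t^j\|_\infty$ lies in $(0,T]$. Put $y^j=t^j/r_j$ and choose a facet of $[-1,1]^m$ containing it. Divide $J$ into classes according to this facet and to the integer $\nu\geqslant0$ for which $2^{-\nu-1}T<r_j\leqslant2^{-\nu}T$.

Fix one class. Call an index $j$ in it *leading* if $h_i\leqslant(3/2)^{j-i}h_j$ for every earlier index $i$ of the class. For such $j$ and $i$, (1.8) and $r_j<2r_i$ give

$$
L^j\cdot y^i\geqslant-2\cdot10^{i-j}\big(1+2(3/2)^{j-i}\big)\frac{h_j}{r_j}\geqslant-\frac45\,\frac{h_j}{r_j},\qquad L^j\cdot y^j=-\frac{h_j}{r_j}.
$$

Let $d_j$ be the distance from $y^j$ to the convex hull of the earlier points of the class. Since $|L^j|\leqslant2\sqrt m$, every leading index other than the first satisfies

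$$
h_j\leqslant10\sqrt m\,T\,2^{-\nu}d_j.
$$

The first index satisfies $h_j\leqslant2mT2^{-\nu}$ directly. The facet is a cube of dimension $m-1$, so Lemma 1.1 yields

$$
\sum_{j\text{ leading}}h_j^{m/2}\leqslant C_1\,2^{-\nu m/2},\qquad C_1=C_1(m,k).
$$

If $j$ is not leading, then $h_j<(2/3)^{j-i}h_i$ for some earlier $i$ in the class. Repeating this step if necessary, we may take $i$ leading. Since $\sum_{p\geqslant0}(2/3)^{pm/2}\leqslant3$, the sum of $h_j^{m/2}$ over the whole class is at most $3C_12^{-\nu m/2}$. Summing over the $2m$ facets and over $\nu$, and using (1.7), gives (1.6). $\square$

The next two theorems show that the exponents $1$ and $m/2$ cannot be lowered.

**Theorem 1.4** *There is $c_0=c_0(m,k)>0$ with the following property. Let Assumption 3 hold, and let $a_j>0$ satisfy $\sum_ja_j\leqslant c_0$. Then there is a feasible problem $[P]$, with $X\subset\mathbb R^3$ and linear $f,g_l$, such that for each $j$ every stationary point $x$ of $[SP]_{q_j}$ satisfies $f(x)-f^*\geqslant a_j\varepsilon$. This includes every global minimizer.*

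**Proof** Put $\tau=\psi'(T)$, $c_j=4a_j\varepsilon/\eta$ and $\beta_j=\tau^{-1}\sum_{i>j}c_i$. The ratio $\varepsilon/\eta$ depends only on $m$ and $k$, so we can choose $c_0$ to ensure $\sum_jc_j\leqslant\tau/4$. Then $\beta_j\leqslant\frac14$ and $c_j\leqslant\frac12$. Let

$$
v^j=(\beta_j\delta_j,\,-\delta_j,\,\eta c_j),\qquad X=\Big\{\sum_{j}z_jv^j:\ 0\leqslant z_j\leqslant\tfrac14\Big\}.
$$

As $\sum_j|v^j|<\infty$, the set $X$ is compact and convex. Let $g_1,g_2,f$ be the three coordinate functions, and let $g_l=0$ for $l>2$. The origin is feasible and $f^*=0$.

Let $x=\sum_iz_iv^i$ be stationary for $[SP]_{q_j}$. Write $g_1(x)=\delta_j\alpha$ and $g_2(x)=-\delta_jb$, where $\alpha,b\geqslant0$. Proposition 1.1 with $z=0$ gives $h(t)\geqslant0$. Hence $\alpha\leqslant T$ and $\tau\leqslant\psi'(\alpha)\leqslant2$. We have

$$
\nabla\varphi_j(x)\cdot v^i=\eta\Big(c_i+\frac{\delta_i}{\delta_j}D_i\Big),\qquad D_i=\beta_i\psi'(\alpha)-\psi'(-b).
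$$

Suppose that $z_j<\frac14$. Stationarity gives $D_j\geqslant-c_j$. For $i<j$ we then have $D_i\geqslant D_j+c_j\geqslant0$, so $\nabla\varphi_j(x)\cdot v^i>0$, which forces $z_i=0$. It follows that $b\leqslant\frac14\cdot\frac{10}9<\frac12$ and $\psi'(-b)>1$. But then $D_j<-\frac12\leqslant-c_j$, a contradiction.

Thus $z_j=\frac14$, and $f(x)\geqslant\eta c_j/4=a_j\varepsilon$. $\square$

For local minimizers, the concave part of $\psi$ supplies $m-2$ further directions. Let

$$
V=\{v\in\mathbb R^m:\ v_1+\cdots+v_{m-1}=0,\ v_m=0\},
$$

and let $\pi$ be the orthogonal projection onto $V$. Choose $b>0$ with $(m-1)b\psi'(b)=\frac12$, and put $\hat t=(b,\ldots,b,-\frac12)$. Then $h(\hat t)=0$ and $\pi\hat t=0$. Define

$$
\Phi(t)=\big(h(t),\ \Psi(t)-\Psi(\hat t),\ \pi t\big)\in\mathbb R^2\times V.
$$

**Lemma 1.2** *There are $\rho,\mu>0$ and a ball $U\subset(-1,\infty)^m$ about $\hat t$, depending only on $m$ and $k$, such that $\Phi(U)\supset[-\rho,\rho]^2\times\{y\in V:|y|\leqslant\rho\}$ and the following holds. If $t,t'\in U$, $w=\Psi(t')-\Psi(t)$ and $|h(t')-h(t)|\leqslant|w|$, then*

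$$
\nabla\Psi(t)\cdot(t'-t)\geqslant w-\tfrac12|w|+\mu|\pi(t'-t)|^2.\tag{1.9}
$$

**Proof** The functions $\Psi$ and $h$ are smooth near $\hat t$, and

$$
\nabla\Psi(\hat t)=(\psi'(b),\ldots,\psi'(b),1),\qquad\nabla h(\hat t)=(-\kappa,\ldots,-\kappa,0)
$$

with $\kappa>0$. These vectors span $V^\perp$, so $\Phi$ is a local diffeomorphism at $\hat t$. This gives $\rho$ once $U$ has been chosen.

Put $\Delta=t'-t$ and $\Delta^\perp=\Delta-\pi\Delta$, and let $o(1)$ denote quantities that tend to zero uniformly with the radius of $U$. By the mean value theorem and the hypothesis, both $|\nabla\Psi(\hat t)\cdot\Delta|$ and $|\nabla h(\hat t)\cdot\Delta|$ are at most $|w|+o(1)|\Delta|$. Hence, for small $U$,

$$
|\Delta^\perp|\leqslant C_2|w|+o(1)|\pi\Delta|.
$$

The Hessian of $\Psi$ at $\hat t$ acts on $V$ as multiplication by $\psi''(b)<0$, and it preserves $V^\perp$. Taylor's formula therefore gives, for small $U$,

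$$
w-\nabla\Psi(t)\cdot\Delta=\tfrac12\psi''(b)|\pi\Delta|^2+O(|\Delta^\perp|^2)+o(1)|\Delta|^2\leqslant\tfrac14\psi''(b)|\pi\Delta|^2+C_3w^2.
$$

Shrink $U$ until $C_3|w|\leqslant\frac12$, and take $\mu=-\psi''(b)/4$. $\square$

**Theorem 1.5** *There is $c_0=c_0(m,k)>0$ with the following property. Let Assumption 3 hold, and let $a_1\geqslant a_2\geqslant\cdots>0$ satisfy $\sum_ja_j^{m/2}\leqslant c_0$. Then there is a feasible problem $[P]$, with $X\subset\mathbb R^{m+1}$ and linear $f,g_l$, such that each $[SP]_{q_j}$ has a strict local minimizer $x^j$ with $f(x^j)-f^*\geqslant a_j\varepsilon$.*

**Proof** For $0<c\leqslant1$, let $Y_c$ be a maximal subset of $\{y\in V:|y|\leqslant\rho\}$ whose points are at mutual distance at least $\sqrt{2c/\mu}$. Comparing volumes shows that its cardinality satisfies $n(c)\geqslant\gamma c^{1-m/2}$, where $\gamma=\gamma(m,k)>0$. For $m=2$ we have $Y_c=\{0\}$ and $\gamma=1$.

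Let $c_j$ be the least integer power of $2$ with $\eta c_j\geqslant a_j\varepsilon$. The number $\Sigma=\sum_jc_j^{m/2}$ is as small as we wish when $c_0$ is small. In particular we may assume $c_1\leqslant1$. Cut each maximal run of indices with a common value $c_j=c$ into consecutive blocks of $n(c)$ indices, the last possibly shorter. Call $c$ the value of these blocks.

A full block has value $c\leqslant n(c)c^{m/2}/\gamma$, and there is at most one short block for each power of $2$. Hence the values of all blocks add up to at most $\Sigma/\gamma+2\Sigma^{2/m}$. Choose $c_0$ so that this is at most $\rho/4$.

Let $\omega_j$ be four times the total value of the blocks preceding the block of $j$. Within each block choose distinct points $y^j\in Y_{c_j}$. By Lemma 1.2 there are $t^j\in U$ with

$$
\Phi(t^j)=(2c_j,\,-\omega_j,\,y^j).
$$

Put $L^j=\nabla\Psi(t^j)$, so that $L^j\cdot t^j=-2c_j$. For $i\neq j$ we apply (1.9) with $t=t^j$, $t'=t^i$ and $w=\omega_j-\omega_i$. Its hypothesis holds: within a block $c_i=c_j$, and for different blocks $|w|\geqslant4\max\{c_i,c_j\}$. There are three cases.

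- If $i$ and $j$ lie in the same block, then $w=0$ and $\mu|y^i-y^j|^2\geqslant2c_j$. Thus $L^j\cdot t^i\geqslant0$.
- If $i$ lies in an earlier block, then $w\geqslant4c_j$. Again $L^j\cdot t^i\geqslant0$.
- If $i$ lies in a later block, then $0<-w\leqslant4c_j(i-j)$. Thus $L^j\cdot t^i\geqslant-2c_j-6c_j(i-j)\geqslant-8c_j(i-j)$.

Since $8p\,10^{-p}\leqslant\frac45$ for integers $p\geqslant1$, in all cases

$$
\frac{\delta_i}{\delta_j}L^j\cdot t^i\geqslant-\frac45c_j,\qquad i\neq j.\tag{1.10}
$$

Now put $x^j=(\delta_jt^j,\eta c_j)\in\mathbb R^{m+1}$ and $X=\operatorname{conv}\{0,x^1,x^2,\ldots\}$. This set is compact because $x^j\to0$. Let $g_1,\ldots,g_m,f$ be the coordinate functions. Then the origin is feasible, $f^*=0$ and $f(x^j)\geqslant a_j\varepsilon$.

The gradient $\nabla\varphi_j(x^j)=(\eta L^j/\delta_j,1)$ has inner product $-\eta c_j$ with $x^j$. By (1.10), its inner product with $0$ and with every other $x^i$ is at least $-\frac45\eta c_j$. Any $x\in X$ has the form $(1-\sigma)x^j+\sigma z$, with $\sigma\in[0,1]$ and $z$ in the convex hull of those other points. Therefore

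$$
\nabla\varphi_j(x^j)\cdot(x-x^j)\geqslant\frac{\eta c_j}5\sigma\geqslant\frac{\eta c_j}{5\operatorname{diam}(X)}|x-x^j|.
$$

Since $\varphi_j$ is differentiable, $x^j$ is a strict local minimizer on $X$. $\square$

**Remark 1.2** Both exponents are already sharp over linear programs on boxes. Take $a_1=\cdots=a_N$ of order $N^{-1}$ in Theorem 1.4, or of order $N^{-2/m}$ in Theorem 1.5, followed by a geometric tail. In the first case, use $z\in[0,\frac14]^N$ as the variable; the proof is unchanged. In the second, substitute $x=\sum_{i\leqslant N}z_ix^i$ with $z\in[0,1]^N$. At the $j$th unit vector, the $j$th partial derivative of $\varphi_j$ is negative and, by (1.10), all the others are positive. That vertex is therefore a strict local minimizer.

**Remark 1.3** The proof of Theorem 1.2 gives the bound $m\eta$ for any nonnegative nondecreasing $\psi$ with $\psi(0)=1$. If $\psi$ is also convex and differentiable, as for $k=1$ or a normalized softplus function, every stationary point is a global minimizer. The larger exponent $m/2$ for $m\geqslant3$ is thus caused by the concavity of the lower order term.

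## 2 Algorithm and examples

The following scheme isolates what the penalty parameter achieves alone. It is not proposed as a faster alternative to decreasing $\varepsilon$.

**Algorithm (FS):**

*Step 1.* Fix $\varepsilon>0$, $k\in(0,1)$, $q_1>0$, $\zeta\in[0,1]$ and an integer $N\geqslant1$. Set $j=1$.

*Step 2.* Find a $\zeta$-stationary point $x^j$ of $[SP]_{q_j}$.

*Step 3.* If $j<2N$, set $q_{j+1}=10q_j$, increase $j$ by one and return to Step 2. Otherwise output a point $\hat x$ with the least objective value among $x^{N+1},\ldots,x^{2N}$.

**Corollary 2.1** *Under Assumptions 1 and 2, with $B$ and $C$ from Proposition 1.1 and Theorem 1.3,*

$$
\max_lg_l(\hat x)\leqslant B\delta_110^{-N/k},\qquad f(\hat x)-f^*\leqslant\max\big\{2\zeta,\ (C/N)^{2/m}\varepsilon\big\}.
$$

*If Step 2 returns global minimizers, then $f(\hat x)-f^*\leqslant\frac{10}{9N}(k/2)^k\varepsilon$. For $\zeta=0$, neither order in $N$ can be improved uniformly over the problems and the permitted choices in Step 2.*

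**Proof** The first estimate follows from Proposition 1.1 and (1.3). Each of the last $N$ errors is at least $f(\hat x)-f^*$, so the objective estimates follow from (1.6) and (1.5). The last assertion follows from Remark 1.2 with $2N$ in place of $N$. $\square$

Both examples below are solved exactly.

**Example 2.1**

$$
\min\ 2m\eta x\quad\text{s.t.}\quad g_l(x)=-x\leqslant0,\ l=1,\ldots,m,\quad x\in[0,1].
$$

For $\delta\leqslant1$ the global minimizer of $[SP]_q$ is $x=\delta(1-\delta)$. If $1=\delta_1>\delta_2>\cdots\to0$, the left side of (1.5) equals

$$
2m\eta\sum_j(1-\delta_j)(\delta_j-\delta_{j+1}).
$$

As the mesh tends to zero, this tends to $2m\eta\int_0^1(1-\delta)\,d\delta=(k/2)^k\varepsilon$. So the constant in (1.5), which is the one appearing in [1], is best possible over all increasing sequences of penalty parameters.

**Example 2.2**

$$
\min\ -\alpha x_1\quad\text{s.t.}\quad g_1(x)=-x_2\leqslant0,\quad g_2(x)=x_1x_2\leqslant0,\quad x\in[0,1]^2.
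$$

Here $\alpha>0$, and $f^*=-\alpha$ is attained at $(1,0)$. For $\delta\leqslant1$, minimizing (0.2) over $x_2=\delta b$ leaves $-\alpha x_1+\eta\theta(x_1)$, where

$$
\theta(x_1)=\min_{0\leqslant b\leqslant1}\{\psi(-b)+\psi(x_1b)\}.
$$

Values $b>1$ are no better than $b=1$. The function $\theta$ does not depend on $q$, and it is concave as a minimum of concave functions. Also $\theta(0)=1<\theta(1)$, so $\theta(x_1)\geqslant1+(\theta(1)-1)x_1$.

If $\alpha<\eta(\theta(1)-1)$, every global minimizer of $[SP]_q$ therefore has $x_1=0$, and its error equals $\alpha$ for all $q\geqslant\varepsilon/2$. Convexity of the constraints cannot be omitted from Theorems 1.1–1.3.

## References

[1] Bai F S, Luo X Y. Modified lower order penalty functions based on quadratic smoothing approximation [J]. *Operations Research Transactions*, 2012, **16**(2).

[2] Wu Z Y, Bai F S, Yang X Q, et al. An exact lower order penalty function and its smoothing in nonlinear programming [J]. *Optimization*, 2004, **53**(1): 51-68.

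[3] Wu Z Y, Lee H W J, Bai F S, et al. Quadratic smoothing approximation to $l_1$ exact penalty function in global optimization [J]. *Journal of Industrial and Management Optimization*, 2005, **1**(4): 533-547.

[4] Murphy F H. A class of exponential penalty functions [J]. *SIAM Journal on Control*, 1974, **12**(4): 679-687.

[5] Auslender A, Cominetti R, Haddou M. Asymptotic analysis for penalty and barrier methods in convex and linear programming [J]. *Mathematics of Operations Research*, 1997, **22**(1): 43-62.

[6] Burke J V, Hoheisel T. Epi-convergent smoothing with applications to convex composite functions [J]. *SIAM Journal on Optimization*, 2013, **23**(3): 1457-1479.

[7] Dolgopolik M V. A unifying theory of exactness of linear penalty functions II: parametric penalty functions [J]. *Optimization*, 2017, **66**(10): 1577-1622.

[8] Li M, Grigas P, Atamtürk A. On the softplus penalty for constrained convex optimization [EB/OL]. arXiv:2305.12603, 2023.

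[9] Andreani R, Martínez J M, Svaiter B F. A new sequential optimality condition for constrained optimization and algorithmic consequences [J]. *SIAM Journal on Optimization*, 2010, **20**(6): 3533-3554.

[10] Struwe M. The existence of surfaces of constant mean curvature with free boundaries [J]. *Acta Mathematica*, 1988, **160**: 19-64.

[11] Vitale R A. $L_p$ metrics for compact, convex sets [J]. *Journal of Approximation Theory*, 1985, **45**(3): 280-287.
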